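# An estimated likelihood can beat the true likelihood: sampling error in the loss prevents overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhou and Lin train overparameterized regression models on a kernel estimate of the likelihood. They report that it can outperform the true likelihood even when the errors are Gaussian. We ask whether such an advantage can be proved, and show that it can be unbounded. In a spiked linear model with $p/n\to\gamma>1$, gradient flow on the true likelihood converges to a predictor with excess risk $1/(\gamma-1)+o_P(1)$. Suppose instead that the density is estimated from held-out residuals with bandwidth $n^{-b}$ and then kept fixed. If $1/3<b<7/15$, the flow learns the signal and never overfits. Its excess risk is polynomially small at all times after $(\log n)^2$, with no stopping rule and no penalty on the weights. The exponent $1/3$ is sharp: for $b<1/3$ the flow overfits. The cause is the sampling error of the density estimate, which vanishes uniformly but acts on the residuals as static friction. The in-sample results hold for any network with a well-conditioned tangent kernel, trained jointly with a finite-dimensional linear part.

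*Keywords:* Estimated likelihood, gradient flow, implicit regularization, kernel density estimation, overparameterization.

## 1 Introduction

We observe $n$ independent copies of $(X,Y)$ from the regression model
$$Y=g^*(X)+\epsilon, \tag{1}$$
with $\epsilon$ independent of $X$. When the error density is known, its negative logarithm is the natural training loss. When it is unknown, Wang et al. (2023) replace it by a kernel estimate and train a neural network on the result. Their theory aims to show that nothing is lost by this substitution. Their simulations suggest more: with normal errors and $n=1024$, the estimated likelihood does slightly better than least squares, which is then the true likelihood.

Classical theory leaves no room for this. Estimating the error density can at best match the efficient estimator (Stone, 1975; Bickel, 1982; Yuan and De Gooijer, 2007). The known gains from estimating a nuisance parameter concern inefficient estimators (Henmi and Eguchi, 2004). Later work on entropy losses for deep regression takes the density as known (Kengne and Wade, 2026).

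The networks in those simulations have far more parameters than observations, but the theory of that regime also suggests that the loss should not matter. In a linear model, gradient descent that minimizes any loss with a unique finite root reaches the same minimum-norm interpolant (Gunasekar et al., 2018). Interpolation is inconsistent when the dimension is proportional to $n$ (Bartlett et al., 2020; Muthukumar et al., 2020; Hastie et al., 2022). The usual remedies are a penalty, early stopping (Yao et al., 2007), a prescribed level for the training loss (Ishida et al., 2020), or large steps (Qiao et al., 2024).

This paper shows that an estimated likelihood can achieve consistency with none of these. With bandwidth $h$, the estimated loss has random ripples of width $h$, height about $(nh)^{-1/2}$ and slope about $(nh^3)^{-1/2}$. A parameter shared by all observations averages the ripples out, so it is learned. Fitting the noise requires moving residuals individually, and the ripples prevent this once $nh^3$ is small.

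Two ingredients have precedents. A kernel estimate has of order $1/h$ modes in a fixed interval once $h$ falls below $n^{-1/3}$ (Mammen, 1995; Geshkovski et al., 2024). Small rapid oscillations of an energy can pin a gradient flow (Abeyaratne et al., 1996; Menon, 2002; Mielke, 2012). These facts do not settle our problem. Here the same flow must first carry $n$ coupled residuals across polynomially many wells and then stop, although the directions that carried them remain about $n$ times faster than all the others.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material below.

## 2 Method

Write $X=(U,Z)$ with $U\in\mathbb R^k$, and let $g^*(X)=\theta^{*\top}U$. We fit
$$g(X)=\theta^\top U+N_w(X),$$
where the network $N_w$ is rich enough to interpolate the data.

Let $\phi$ be the standard normal density and $\phi_h=h^{-1}\phi(\cdot/h)$. From held-out residuals $e_1,\dots,e_n$, form
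$$\hat f(r)=\frac1n\sum_{j=1}^n\phi_h(r-e_j),\qquad \rho(r)=-\log\{\hat f(r)+\tau\}+V(r),\qquad V(r)=(|r|-\log n)_+^2. \tag{2}$$
The constant $\tau>0$ is a smooth version of the floor $10^{-5}$ used by Wang et al. (2023). The term $V$ makes $e^{-\rho}$ integrable. It vanishes on the range of the data and serves only to control a few stray residuals.

Let $r_i=Y_i-g(X_i)$. The estimator $\hat g_t$ is given by the gradient flow
$$(\dot\theta,\dot w)=-\nabla_{\theta,w}\,\frac1n\sum_{i=1}^n\rho(r_i). \tag{3}$$
This is criterion (7) of Wang et al. (2023) with the density estimate held fixed.

We compare it with the flow on the true likelihood, $\rho(r)=r^2/2$. We also compare it with the flow on their criterion (8), which recomputes the density from the current residuals:
$$J(r)=-\frac1n\sum_i\log\Big\{\frac1n\sum_j\phi_h(r_i-r_j)+\tau\Big\}. \tag{4}$$

## 3 Large sample properties

We measure the in-sample error by
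$$\mathrm{Err}(t)=\frac1n\sum_i\{\hat g_t(X_i)-g^*(X_i)\}^2 .$$
"With high probability" means with probability tending to one as $n\to\infty$. We use four conditions.

**(C1)** Data: the $(U_i,\epsilon_i)$ are independent $N(0,I_{k+1})$ vectors, and $k\ge1$ and $\theta^*$ are fixed.

**(C2)** Held-out residuals: the $e_j$ are independent $N(0,v)$ variables, independent of the training data, where $1\le v\le v_0$ for a fixed $v_0$.

**(C3)** Bandwidth: $h=n^{-b}$, and $b,\tau>0$ are fixed.

**(C4)** Network: $N_w$ is continuously differentiable in $w$, $\theta(0)=0$ and $N_{w(0)}=0$. For a fixed $c_0>0$, with high probability the flow exists for all $t\ge0$ and
$$G(t)=\big(\nabla_wN_{w(t)}(X_i)^\top\nabla_wN_{w(t)}(X_j)\big)_{i,j\le n}$$
has all its eigenvalues in $[c_0,1/c_0]$.

In (C2), the case $v=1$ gives a kernel estimate of the true error density. Larger $v$ allows for an imperfect pilot fit. Condition (C4) lets $G$ depend arbitrarily on time and on the data, and Corollary 1 gives a model in which it holds.

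We first record when overfitting occurs.

**Theorem 1.** *Assume (C1)–(C4). The following hold with high probability.*

*(a) For the true likelihood, $\lim_{t\to\infty}\mathrm{Err}(t)=n^{-1}\sum_i\epsilon_i^2$.*

*(b) For the loss (2) with $b<1/3$, we have $\inf_{t\ge n}\mathrm{Err}(t)\ge c$ for a constant $c>0$. The same holds if $\hat f$ is replaced by $\phi$.*

*(c) For the criterion (4), with $N_w$ linear in $w$ and any $h>0$ and $\tau\ge0$, the in-sample error after the best constant shift converges to the sample variance of the $\epsilon_i$ as $t\to\infty$.*

Part (a) is standard. Our main result is that a smaller bandwidth reverses part (b).

**Theorem 2.** *Assume (C1)–(C4) with $1/3<b<7/15$, and use the loss (2). For every $\eta>0$, with high probability,*
$$\sup_{t\ge(\log n)^2}\mathrm{Err}(t)\le n^{\eta}\big\{(nh)^{-1/2}+h^{2/3}\big\}.$$

When $v=1$, the estimate $\hat f$ converges uniformly to $\phi$. Theorems 1(b) and 2 therefore give two losses whose difference tends to zero uniformly. The one built from the true density is inconsistent, and the one built from its estimate is consistent.

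The conclusions carry over to prediction. Let $\mathcal E(g)=\mathbb E_X\{g(X)-g^*(X)\}^2$, which is twice the excess risk of Wang et al. (2023) for standard normal errors.

**Corollary 1.** *Assume (C1)–(C3). Let $Z\sim N(0,I_p/p)$ be independent of $(U,\epsilon)$, with $p/n\to\gamma\in(1,\infty)$. Take $N_w(X)=w^\top Z$ and start from zero. Then (C4) holds, and:*

*(a) for the true likelihood, $\lim_{t\to\infty}\mathcal E(\hat g_t)\to1/(\gamma-1)$ in probability;*

*(b) for the loss (2), Theorems 1(b) and 2 hold with $\mathcal E(\hat g_t)$ in place of $\mathrm{Err}(t)$.*

*In particular, for $h=n^{-3/7}$ and every $\eta>0$, with high probability*
$$\sup_{t\ge(\log n)^2}\mathcal E(\hat g_t)\le n^{-2/7+\eta}.$$

In this model, (C2) holds conditionally for the held-out residuals of any independently fitted linear pilot with bounded risk. Even the zero predictor qualifies. The flow treats all coordinates alike and is not told which of them form $U$.

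The gain comes from the dynamics. In the setting of Corollary 1, a global minimizer of the criterion in (3) puts every residual at a minimizer of $\rho$, so it overfits just as least squares does. An analysis of empirical risk minimizers therefore cannot detect the effect.

The proof of Theorem 2 rests on an energy budget. Moving a residual across a ripple dissipates energy, by the inequality underlying Modica and Mortola (1977). Applied directly, this argument loses the square root of the condition number, about $n^{1/2}$, while the ripples have slope only about $(nh^3)^{-1/2}<n^{1/5}$. The danger is that small, fast motions of $\theta$ shake residuals out of their wells at almost no cost.

We handle this in two steps. First, we use $k$ of the residuals as coordinates for $\theta$, which shows that cheap motion is confined to a thin set. Second, we show that $\theta$ cannot travel far unless the network also moves.

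## 4 Concluding Remarks

An estimated likelihood can beat the true Gaussian likelihood by a polynomial factor when both are trained without stopping. The advantage comes from the estimation error in the loss, and it appears at the bandwidth exponent $1/3$.

The result has limits. We do not claim that the endpoint $7/15$ or the rate $n^{-2/7}$ is optimal, and well-tuned early stopping is more accurate in this model. Nor do we claim to have identified the mechanism in the simulations of Wang et al. (2023), which use Adam, dropout and a varying bandwidth.

By Theorem 1(c), continually recomputing the density destroys the effect at infinite time. Whether criterion (4) enjoys it over a long finite period remains open. Another open case is a tangent kernel with polynomially decaying eigenvalues.

## Supplementary Material

### S1 Notation

Constants $c,C>0$ do not depend on $n$ or $t$, and $n$ is large. We write:

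- $x\lesssim y$ if $x\le C(\log n)^Cy$, and $x=\tilde O(y)$ if $|x|\lesssim y$;
- $x\ll y$ if $x\le n^{-c}y$;
- $\operatorname{avg}_i=n^{-1}\sum_i$, $\|x\|_n^2=\operatorname{avg}_ix_i^2$ and $\bar F(x)=\operatorname{avg}_iF(x_i)$.

When the loss is (2), we assume $0<b<7/15$. Let $f=\mathbb E\hat f$, which is the $N(0,v+h^2)$ density. Put
$$a=(nh)^{-1/2},\qquad A=a/h,\qquad \rho_0=-\log(f+\tau),\qquad u=\frac{\hat f-f}{f+\tau},\qquad W=-\log(1+u).$$
Then $\rho=\rho_0+W+V$. Let $\psi=\rho'$. Note that $a^2\ll n^{-1/2}\ll a$, and that $h\ll a$ when $b>1/3$.

Define $\ell>0$ by $f(\ell+1)=a^{3/2}$. Then $\ell\asymp\sqrt{\log n}$ and $f(\ell-1)\le a^{4/3}$.

With high probability, $\max_i(|U_i|+|\epsilon_i|+|e_i|)\le C\sqrt{\log n}$ and $\operatorname{avg}_iU_iU_i^\top=I+o(1)$. By the Vapnik–Chervonenkis inequality, the empirical law of $(U_i,\epsilon_i)$ is also within $\tilde O(n^{-1/2})$ of the Gaussian law, uniformly over slabs. We work on these events.

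### S2 Properties of the estimated loss

**Lemma 1.** *Let $\omega=\max(f,a^{3/2})^{1/2}$. For each fixed $l\ge0$, with high probability, $h^l|\hat f^{(l)}-f^{(l)}|\lesssim a\omega$ on $\mathbb R$. Consequently,*
$$|W|\lesssim a\omega,\qquad |W'|\lesssim A\omega,\qquad |W''|\lesssim A/h,\qquad |W+u|\lesssim a^2 .$$

*Proof.* The summands $h^{-1}\phi^{(l)}((r-e_j)/h)$ are bounded by $C/h$. Their second moments are at most $Cf(r)/h$, because $(\phi^{(l)})^2\le C\phi$. Bernstein's inequality and a union bound over a polynomially fine grid give a deviation of at most $C(a\sqrt{f(r)\log n}+a^2\log n)$ on $[-n,n]$. Outside this interval both functions are negligible. The bounds on $W$ follow by differentiation, since $f+\tau\ge\tau$ and $\sup|u|\to0$. ∎

**Lemma 2.** *Fix $j\ge1$. For $|r|\le\ell+1$ and $x\ge a^{1/5}$,*
$$\mathbb P\Big(\max_{1\le l\le j}h^l|\hat f^{(l)}(r)|\le x\,af(r)^{1/2}\Big)\le Cx^j .$$

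*Proof.* We use Esseen's (1966) inequality: for a random vector $S\in\mathbb R^j$ and $t_0>0$,
$$\sup_y\mathbb P(|S-y|\le1)\le C(j,t_0)\int_{|t|\le t_0}|\mathbb Ee^{\mathrm it^\top S}|\,dt .$$
Let $\xi_i=(\phi^{(l)}((r-e_i)/h))_{1\le l\le j}$, $S=\sum_i\xi_i$ and $n_r=nhf(r)$.

The density of $e_1$ on $[r-h,r+h]$ is at least $cf(r)$, and $1,\phi',\dots,\phi^{(j)}$ are linearly independent on $[-1,1]$. Hence $\operatorname{Var}(t^\top\xi_1)\ge chf(r)|t|^2$. Since $\xi_1$ is bounded, for a small fixed $t_0$ and all $|t|\le t_0$,
$$|\mathbb Ee^{\mathrm it^\top\xi_1}|^2=\mathbb E\cos\{t^\top(\xi_1-\xi_2)\}\le1-chf(r)|t|^2 .$$
Thus $S$ lies in any given unit ball with probability at most $Cn_r^{-j/2}$.

The event in the lemma is $|S|_\infty\le x\sqrt{n_r}$. Because $x\sqrt{n_r}\ge a^{1/5}a^{-1/4}\ge1$, this cube is covered by $C(x\sqrt{n_r})^j$ unit balls. ∎

For $\Delta\in\mathbb R^k$, let $r_i^\Delta=\epsilon_i+U_i^\top\Delta$ and $m(\Delta)=\mathbb E\rho_0(r_1^\Delta)$. Let $B=|\theta^*|+1$.

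**Lemma 3.** *With high probability, uniformly in $|\Delta|\le B$:*

*(i) $c|\Delta|^2\le m(\Delta)-m(0)\le C|\Delta|^2$, and $|\bar\rho_0(r^\Delta)-m(\Delta)|+|\bar W(r^\Delta)|\lesssim n^{-1/2}$;*

*(ii) $|\operatorname{avg}_iU_i\psi(r_i^\Delta)-\mu(\Delta)\Delta|\lesssim(1+A)n^{-1/2}$ for a scalar $\mu(\Delta)\ge c$;*

*(iii) if $b>1/3$, then $\|\psi(r^\Delta)\|_n\ge cA/\log n$.*

*Proof.* The function $V$ vanishes near every $r_i^\Delta$, so we may omit it. Let $\sigma^2=1+|\Delta|^2$ and $R\sim N(0,\sigma^2)$. Since $r\rho_0'(r)>0$ for $r\ne0$,
$$2\frac{d}{d\sigma^2}\mathbb E\rho_0(R)=\mathbb E\rho_0''(R)=\sigma^{-2}\mathbb E\{R\rho_0'(R)\}\in[c,C].$$
This gives the bounds on $m$.

Condition on an $\hat f$ satisfying Lemma 1. Hoeffding's inequality for sub-Gaussian variables and a polynomially fine grid in $\Delta$ show that the averages in (i) and (ii) are within the stated errors of their conditional means. It remains to compute those means.

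In (i), the mean of $\bar W(r^\Delta)$ is $-\int u\phi_\sigma+\tilde O(a^2)$. The integral is a centered average of bounded functions of the $e_j$. It is therefore $\tilde O(n^{-1/2})$, uniformly in $\sigma$ by another grid argument.

In (ii), Gaussian integration by parts gives the mean $\mu(\Delta)\Delta$, where $\mu(\Delta)=\mathbb E\rho_0''(R)+\int W\phi_\sigma''$. The last integral is $\tilde O(a)$.

For (iii), Lemma 2 gives $\mathbb P(|\hat f'(r)|\le A/\log n)\le C/\log n$ for $|r|\le1$. By Fubini's theorem and Markov's inequality, with high probability $|\psi|\ge cA/\log n$ on a subset of $[-1,1]$ of measure at least one. The bounded function $\min(1,|\psi|\log n/A)$, evaluated at $r_1^\Delta$, then has conditional mean at least $c$. Apply the same concentration argument to it. ∎

The next lemma shows that the loss is nearly flat only on a thin set.

**Lemma 4.** *Let $b>1/3$, $0<\eta\le1/200$, $\delta=n^{-\eta}$ and $M=5k+2$. Define*
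$$Q=\{r:|r|\le\ell+1,\ |\psi(r)|\le\delta Af(r)^{1/2}\}.$$
*There is $\kappa>0$ such that $q=\lceil n^\kappa\rceil$ satisfies $q^4\le n^\eta$ and the following holds with high probability. The intersection of $Q$ with any interval of length $h/q$ can be covered by $C$ intervals of length $hq^{-M}$.*

*Proof.* Put $\eta'=\eta/(4M+2)$, $j=\lceil3/\eta'\rceil$ and $\kappa=2\eta'/j$. Lemma 1 and $h\le a$ give $h^l|\hat f^{(l)}|\lesssim af^{1/2}$ on $[-\ell-1,\ell+1]$ for $1\le l\le2j+1$. Applying Lemma 2 on a grid of mesh $n^{-2}$, we obtain with high probability
$$\max_{1\le l\le j}h^l|\hat f^{(l)}(r)|\ge\tfrac12n^{-\eta'}af(r)^{1/2}\qquad\text{for all }|r|\le\ell+1. \tag{S1}$$

Take a subinterval of $[-\ell-1,\ell+1]$ of length at most $h/q$, and a point $r_0$ in it. On the rescaled interval, of length at most $1/q$, define
$$F(x)=\frac{h\hat f'(r_0+hx)}{af(r_0)^{1/2}} .$$
Then $|F^{(2j)}|\lesssim1$, and $|F|\le C\delta$ at points corresponding to $Q$.

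Suppose there are $2j$ such points at mutual distances at least $q^{-M}$. By the mean value theorem for divided differences, for each $l<2j$ there is a point where $|F^{(l)}|\le C\delta q^{2jM}$. Integrating successively down from order $2j$ gives
$$\sup|F^{(l)}|\lesssim\delta q^{2jM}+q^{-j}\le Cn^{-2\eta'}\qquad(l<j).$$
This contradicts (S1). A maximal separated subset therefore has fewer than $2j$ points, which gives the cover. ∎

The last lemma shows that many residuals cannot all remain in low parts of $W$ while only $\theta$ moves.

**Lemma 5.** *With $q$ as in Lemma 4, the following holds with high probability. Let $z_1,\dots,z_q\in\mathbb R$ and $x_1,\dots,x_q,\zeta_1,\dots,\zeta_q\in\mathbb R^k$ have norms at most $n$. Whenever the $q^2$ points $p_{lj}=z_l+x_l^\top\zeta_j$ are at mutual distances at least $h$,*
$$\Big|q^{-2}\sum_{l,j}W(p_{lj})\Big|\lesssim aq^{-1/2}.$$

*Proof.* First fix points at mutual distances at least $h/2$. Then $\sum_{l,j}u(p_{lj})$ is the centered average of $\chi(e_1),\dots,\chi(e_n)$, where
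$$\chi(e)=\sum_{l,j}\frac{\phi_h(p_{lj}-e)}{f(p_{lj})+\tau}.$$
Separation gives $0\le\chi\le C/h$. Also $\mathbb E\chi\le q^2$, so $\mathbb E\chi^2\le Cq^2/h$. By Bernstein's inequality, the centered average has absolute value at most $C(aq\sqrt y+a^2y)$, except with probability $2e^{-y}$.

Take $y=Cq\log n$ with $C$ large. This permits a union bound over a grid of mesh $n^{-5}$ in the $(2k+1)q$ parameters. Rounding to the grid preserves $h/2$-separation and changes the sum negligibly. Finally, use $|W+u|\lesssim a^2\le aq^{-1/2}$. ∎

### S3 Learning the signal, and proof of Theorem 1

Put $\Delta=\theta^*-\theta$, $s_i=N_w(X_i)$ and $\mathcal L(t)=\bar\rho(r(t))$. Then $r=r^\Delta-s$, $\mathrm{Err}=\|r-\epsilon\|_n^2$, and
$$\dot\Delta=-\operatorname{avg}_iU_i\psi(r_i),\qquad \dot s=n^{-1}G\psi(r).$$
By (C4),
$$-\dot{\mathcal L}\ge n^{-2}\psi(r)^\top G\psi(r)\ge c\big\{n^{-1}\|\psi(r)\|_n^2+n\|\dot s\|_n^2\big\}. \tag{S2}$$

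For the loss (2), $\mathcal L(0)\le C$ and $\rho-V$ is bounded. Hence $\bar V(r(t))\le C$ at all times. Since $(V')^2=4V$, it follows that $\|\psi(r)\|_n\lesssim1+A$ and
$$\|s(t)\|_n\lesssim(1+A)t/n. \tag{S3}$$

Let $t_1=(\log n)^2$ and
$$\nu=(1+A)n^{-1/2}+(1+A/h)(1+A)/n.$$
We have $\nu\ll1$. If $b>1/3$, then $\nu^2\asymp n^{3b-2}+n^{8b-4}\ll a$. This is where $b<7/15$ is needed.

The Lipschitz constant of $\psi$ is $\tilde O(1+A/h)$. While $t\le t_1$ and $|\Delta|\le B$, Lemma 3(ii) and (S3) therefore give $\dot\Delta=-\mu(\Delta)\Delta+\tilde O(\nu)$. So $|\Delta|$ does not reach $B$ before $t_1$, and $|\Delta(t_1)|\lesssim\nu$. Lemma 3(i) and (S3) then yield
$$|\mathcal L(t_1)-m(0)|\lesssim\nu^2+n^{-1/2}. \tag{S4}$$

Because $\rho_0$ is Lipschitz, whenever $|\Delta|\le B$ we also have
$$\bar\rho_0(r)\ge m(0)+c|\Delta|^2-C\|s\|_n-\tilde O(n^{-1/2}). \tag{S5}$$
For $t\ge t_1$, we have $\bar\rho_0(r(t))\le\mathcal L(t_1)+\sup|W|$. Thus, as long as $|\Delta|\le B$,
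$$|\Delta(t)|^2\le C\|s(t)\|_n+\tilde O(a+\nu^2). \tag{S6}$$
By continuity, (S6) remains valid for as long as $\|s\|_n$ stays below a small constant.

*Proof of Theorem 1.* (a) Let $\mathbf U$ have rows $U_i^\top$. Here $\dot r=-n^{-1}(\mathbf U\mathbf U^\top+G)r$, so $r(t)\to0$.

(b) Now $\sup|W'|\to0$. Suppose that $\mathcal L(n)\ge m(0)-c_1$ for a small constant $c_1$. By (S2)–(S4) and the Cauchy–Schwarz inequality, $\|s\|_n\le Cc_1^{1/2}$ on $[t_1,n]$. By (S6), $\|r-\epsilon\|_n\le Cc_1^{1/4}$ there.

The function $\rho_0'+V'$ is Lipschitz, and $\|\rho_0'(\epsilon)\|_n\ge c$ with high probability. Hence $\|\psi(r)\|_n\ge c/2$ on $[t_1,n]$. Then (S2) gives $\mathcal L(t_1)-\mathcal L(n)\ge c'$, with $c'>0$ independent of $c_1$. This contradicts (S4) when $c_1<c'/2$.

Consequently $\bar\rho_0(r(t))\le m(0)-c_1+o(1)$ for all $t\ge n$. But $\bar\rho_0(\epsilon)=m(0)+o(1)$ and $\rho_0$ is Lipschitz, so $\|r(t)-\epsilon\|_n\ge c$. For the true density, use the same proof with $f=\phi$, $W=0$ and $A=0$.

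(c) Let $\beta=(\theta,w)$. Since $G$ is invertible, some $\beta^\circ$ interpolates the data, and $r$ is linear in $\beta-\beta^\circ$. Hence $\frac{d}{dt}|\beta-\beta^\circ|^2=-2r^\top\nabla J(r)$, where
$$r^\top\nabla J(r)=\operatorname{avg}_i\frac{\operatorname{avg}_jh^{-2}(r_i-r_j)^2\phi_h(r_i-r_j)}{\operatorname{avg}_j\phi_h(r_i-r_j)+\tau}\ge0 .$$
The trajectory is therefore bounded. The displayed quantity is integrable and uniformly continuous in $t$, so it tends to zero. It vanishes only at constant vectors, so the distance from $r(t)$ to the constant vectors tends to zero. Since $\hat g_t(X_i)-g^*(X_i)=\epsilon_i-r_i(t)$, the claim follows. ∎

### S4 Proof of Theorem 2

Fix $0<\eta\le1/200$ so small that $hn^{3\eta}\ll a$. Take $\delta,q,M,Q$ from Lemma 4. It suffices to prove the bound with $n^{4\eta}$ in place of $n^\eta$. None of the high-probability events below depends on time.

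**Step 1: the residuals fall into the ripples.** Let
$$t_2=t_1+\frac{nh}{A(\log n)^{C_1}} .$$
Since $A/n\ll h$, (S3) shows that for a large constant $C_1$ and all $t\le t_2$,
$$\|s\|_n\le h,\qquad \|\psi(r)-\psi(r^\Delta)\|_n\le A/(\log n)^2 .$$
By (S6),
$$\sup_{t_1\le t\le t_2}\|r(t)-\epsilon\|_n^2\lesssim a. \tag{S7}$$

Lemma 3(iii) and (S2) give $\mathcal L(t_1)-\mathcal L(t_2)\ge3\lambda a$, where $\lambda=c(\log n)^{-C_1-2}$. The error terms in (S4) and (S5) are $\ll a$. Therefore
$$\mathcal L(t_2)\le\bar\rho_0(r(t_2))-2\lambda a. \tag{S8}$$

**Step 2: a continuity argument.** The ripples are weaker in the tails, so we measure displacement through
$$\Omega(r)=\int_0^rf(x)^{1/2}\,\mathbf 1\{|x|\le\ell\}\,dx .$$
For all $x,x'\in\mathbb R$ and $|d|\le1/\log n$,
$$\begin{aligned}|\rho_0(x)-\rho_0(x')|&\le C|\Omega(x)-\Omega(x')|+Ca^{4/3},\\ |W(x+d)-W(x'+d)|&\lesssim A|\Omega(x)-\Omega(x')|+a^{4/3}.\end{aligned} \tag{S9}$$
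To see this, project $x$ and $x'$ onto $[-\ell,\ell]$. Because $f(\ell-1)\le a^{4/3}$, this costs at most the additive terms. Then integrate the bounds $|\rho_0'|\le Cf^{1/2}$ and $|W'(\cdot+d)|\lesssim Af^{1/2}$, which hold on $[-\ell,\ell]$.

Define the continuous function
$$D(T)=\operatorname{avg}_i\sup_{t_2\le t\le T}|\Omega(r_i(t))-\Omega(r_i(t_2))| .$$
We will prove, with constants independent of $T$, that
$$D(T)\le hn^{3\eta}\quad\Longrightarrow\quad D(T)\lesssim hn^{2\eta}. \tag{S10}$$
Since $D(t_2)=0$, this implies $D(T)\le hn^{3\eta}$ for every $T$.

Fix $T$ satisfying the hypothesis of (S10). By (S9), $|\bar\rho_0(r(t))-\bar\rho_0(r(t_2))|\ll a$ on $[t_2,T]$. As $\mathcal L$ decreases, (S8) gives $\bar W+\bar V\le-\lambda a$ there. Using $V\ge0$ and $|W|\lesssim a$, we obtain on $[t_2,T]$
$$\bar W(r(t))\le-\lambda a,\qquad \bar V(r(t))\lesssim a,\qquad \mathcal L(t_2)-\mathcal L(T)\lesssim a. \tag{S11}$$

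We also have
$$\operatorname{avg}_i\min\Big\{1,\sup_{t_2\le t\le T}|r_i(t)-\epsilon_i|^2\Big\}\le n^{o(1)}(a+h^{2/3}n^{3\eta})\le n^{-1/5}. \tag{S12}$$
Indeed, define $\ell'>0$ by $f(\ell')=h^{2/3}$. Then $\ell'\le\ell$, because $a^2\le h$. With high probability, the fraction of indices with $|\epsilon_i|>\ell'-2$ is at most $h^{2/3}n^{o(1)}$. By (S7), the fraction with $|r_i(t_2)-\epsilon_i|>1$ is $\tilde O(a)$. For every other index,
$$\min\{1,|r_i(t)-r_i(t_2)|\}\le h^{-1/3}|\Omega(r_i(t))-\Omega(r_i(t_2))| .$$
Together with (S7), this proves (S12).

Call $i$ *regular* if $|r_i(t)-\epsilon_i|\le n^{-1/20}$ throughout $[t_2,T]$. By (S12), all but a fraction $n^{-1/10}$ of the indices are regular.

**Step 3: removing the fast directions.** Let
$$H_i=\int_{t_2}^T\{n^{-1}\psi(r_i)^2+n\dot s_i^2\}\,dt .$$
By (S2) and (S11), $\operatorname{avg}_iH_i\lesssim a$.

For each $l\le k$, with high probability a fraction at least $c$ of the indices have $|\epsilon_i|\le1/2$ and have $U_i$ within $1/(2k)$ of the $l$th coordinate vector. Among them, Markov's inequality provides a regular index $i_l$ with $H_{i_l}\lesssim a$. Call $i_1,\dots,i_k$ the *anchors*, and write $r_\bullet,s_\bullet,\epsilon_\bullet$ for the corresponding subvectors. The anchor residuals stay in $[-1,1]$.

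Let $P$ have rows $U_{i_l}^\top$, so that $\|P-I\|\le1/2$. Put $\xi=P^{-1}r_\bullet$. Then
$$y_i:=r_i-U_i^\top\xi=\epsilon_i-s_i-U_i^\top P^{-1}(\epsilon_\bullet-s_\bullet)$$
does not involve $\Delta$. Thus $|\dot y_i|\lesssim|\dot s_i|+|\dot s_\bullet|$. The inequality $2xy\le x^2/n+ny^2$ now gives
$$\operatorname{avg}_i\int_{t_2}^T\big(|\psi(r_i)|+|\psi(r_\bullet)|\big)\,|\dot y_i|\,dt\lesssim a. \tag{S13}$$

Divide $[t_2,T]$ into consecutive *epochs*. An epoch starting at time $S$ ends when $\zeta(t)=\xi(t)-\xi(S)$ first has norm $q^4h$, in which case it is *complete*, or otherwise at $T$. There are finitely many epochs, because $\xi$ is continuously differentiable.

Within an epoch, put $z_i(t)=r_i(t)-U_i^\top\zeta(t)$. Then
$$\dot z_i=\dot y_i,\qquad z_i(S)=r_i(S),\qquad |z_i-r_i|\le hn^\eta\log n.$$
Let $O_i$ be the maximum minus the minimum of $\Omega(z_i)$ over the epoch. Let $\Gamma_i$ be the $i$th integral in (S13), restricted to the epoch.

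**Step 4: motion of the network dissipates energy.** We claim that in every epoch, for every $i$,
$$O_i\lesssim\frac{\Gamma_i}{\delta A}+\frac hq. \tag{S14}$$

Each anchor residual stays in an interval of length $4q^4h$. By Lemma 4, the part of $Q$ in that interval is covered by $Cq^5$ intervals of length $hq^{-M}$. So whenever all anchor residuals are in $Q$, the vector $\zeta(t)$ lies in one of $Cq^{5k}$ balls of radius $Chq^{-M}$.

Let $F_i$ be the set of values taken by $z_i$ at those times in the epoch when $r_i$ and all anchor residuals are in $Q$. It is contained in the union, over these balls $\mathcal B$, of the sets $Q-U_i^\top\mathcal B$. By Lemma 4 again, $F_i$ meets any interval of length $h$ in a set of measure
$$\tilde O(q^{5k}\cdot q\cdot hq^{-M})=\tilde O(h/q).$$

If $z_i(t)\in[-\ell,\ell]\setminus F_i$, then $r_i(t)$ or an anchor residual lies in $[-\ell-1,\ell+1]\setminus Q$. In either case,
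$$|\psi(r_i)|+|\psi(r_\bullet)|\ge c\delta Af(z_i)^{1/2}.$$
Let $I$ be the intersection of $[-\ell,\ell]$ with the range of $z_i$ over the epoch, so that $O_i=\int_If^{1/2}$. Since $z_i$ visits every point of $I$, a change of variables gives
$$\Gamma_i\ge c\delta A\int_{I\setminus F_i}f^{1/2}.$$

Cut $I$ into intervals of length $h$ and at most one shorter interval. On each, $f$ varies by a bounded factor. Hence $\int_{I\cap F_i}f^{1/2}\lesssim(O_i+h)/q$. Adding the two integrals and absorbing the term $O_i/q$ proves (S14).

**Step 5: a complete epoch requires motion of the network.** We claim that in every complete epoch
$$h\lesssim\operatorname{avg}_iO_i. \tag{S15}$$

Choose times $\sigma_1,\dots,\sigma_q$ in the epoch at which $\zeta_j=\zeta(\sigma_j)$ has norm $jq^3h$. The $\zeta_j$ are at mutual distances at least $q^3h$. Put
$$\Phi_i=q^{-1}\sum_{j=1}^qW\big(r_i(S)+U_i^\top\zeta_j\big).$$
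Since $r_i(\sigma_j)=z_i(\sigma_j)+U_i^\top\zeta_j$, (S9) and (S11) give
$$\operatorname{avg}_i\Phi_i\le-\lambda a+\tilde O\big(A\operatorname{avg}_iO_i+a^{4/3}\big).$$
As $a/A=h$, (S15) follows once we show that $\operatorname{avg}_i\Phi_i\ge-\lambda a/2$.

Suppose not. Since $|\Phi_i|\lesssim a$, a fraction at least $(\log n)^{-C}$ of the indices have $\Phi_i\le-\lambda a/4$. Discard those that are not regular. Also discard those with $|U_i^\top(\zeta_j-\zeta_{j'})|<h$ for some $j\ne j'$. Each of these slabs has Gaussian measure at most $q^{-3}$, so this second step removes a fraction $\tilde O(1/q)$.

Any interval of length $6n^{-1/20}$ contains a fraction at most $Cn^{-1/20}$ of the $\epsilon_i$, and $qn^{-1/20}\ll1$. We can therefore greedily select $q$ of the remaining indices whose $\epsilon_i$ are at mutual distances at least $3n^{-1/20}$.

For these indices, the $q^2$ points $r_i(S)+U_i^\top\zeta_j$ are at mutual distances at least $h$. For equal $i$ this follows from the second discarding step, and for distinct $i$ from regularity. By Lemma 5, the average of the selected $\Phi_i$ is $\tilde O(aq^{-1/2})$. This contradicts $\Phi_i\le-\lambda a/4$ and proves (S15).

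**Step 6: conclusion.** By (S14) and (S15), every complete epoch has $h\lesssim\operatorname{avg}_i\Gamma_i/(\delta A)$. By (S13), the quantities $\operatorname{avg}_i\Gamma_i$ sum over the epochs to $\tilde O(a)=\tilde O(Ah)$. Hence there are $\tilde O(1/\delta)$ epochs. By (S14), the quantities $\operatorname{avg}_iO_i$ then sum to $\tilde O(h/\delta)$.

Within one epoch, $\Omega(r_i)$ varies by at most $O_i+C|U_i|q^4h$. Therefore
$$D(T)\lesssim q^4h/\delta\le hn^{2\eta},$$
which is (S10).

It follows that (S11) and (S12) hold for all $T\ge t_2$. Finally,
$$|r_i-\epsilon_i|\le2(\log n)\min\{1,|r_i-\epsilon_i|\}+V(r_i)^{1/2}.$$
Squaring and averaging gives $\mathrm{Err}(t)\le n^{4\eta}(a+h^{2/3})$ for all $t\ge t_2$. The interval $[t_1,t_2]$ is covered by (S7). ∎

### S5 Proof of Corollary 1

Let $\mathbf Z$ have rows $Z_i^\top$. The extreme eigenvalues of $G=\mathbf Z\mathbf Z^\top$ converge to $(1\pm\gamma^{-1/2})^2$ (Bai and Yin, 1993). The vector field in (3) is globally Lipschitz, so (C4) holds.

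We have $\mathcal E(\hat g_t)=|\Delta|^2+|w|^2/p$. With $\alpha=n^{-1}\int_0^t\psi(r(t'))\,dt'$, the flow satisfies $\theta=\mathbf U^\top\alpha$, $w=\mathbf Z^\top\alpha$ and $s=G\alpha$. Put $d=r-\epsilon=\mathbf U\Delta-s$. Then
$$(I+\mathbf U^\top G^{-1}\mathbf U)\Delta=\theta^*+\mathbf U^\top G^{-1}d,\qquad |w|^2=s^\top G^{-1}s\asymp n\|s\|_n^2. \tag{S16}$$
The matrix on the left has eigenvalues at least $cn$, so $|\Delta|\le C(\|d\|_n+n^{-1})$. Consequently, uniformly in $t$,
$$c\,\mathrm{Err}(t)\le\mathcal E(\hat g_t)\le C\{\mathrm{Err}(t)+n^{-2}\}.$$
This proves (b). At $b=3/7$, both $(nh)^{-1/2}$ and $h^{2/3}$ equal $n^{-2/7}$.

For the true likelihood, $d\to-\epsilon$ as $t\to\infty$. By independence, $\mathbf U^\top G^{-1}\epsilon=O_P(\sqrt n)$. Thus (S16) gives $\Delta(\infty)=O_P(n^{-1/2})$ and $\|s(\infty)-\epsilon\|_n=o_P(1)$. The limiting risk is therefore $\epsilon^\top G^{-1}\epsilon/p+o_P(1)$.

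Since $pG$ is a Wishart matrix independent of $\epsilon$, the leading term is distributed as $|\epsilon|^2/\chi^2_{p-n+1}$. This converges in probability to $1/(\gamma-1)$, which proves (a). ∎
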